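# The Control Overhead of Network Coding Based Multicasting: A Nearly Linear Lower Bound for Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Random linear network coding forwards data without per-destination state. The shortest path algorithm of Wu and Kung, which allocates the link rates, keeps a price for every destination on every link. We prove that in directed networks, control traffic nearly linear in the number of destinations is unavoidable in the worst case.**

**For every $\delta>0$ there is a $\theta>0$ with the following property. For all large $k$, there are acyclic networks of depth at most six and size polynomial in $k$, with at most $k$ candidate destinations, on which any protocol that comes within a factor $k^{\theta}$ of the optimum in at most $2^{k^{\delta/2}}$ rounds sends at least $k^{1-\delta}$ bits over some link. This holds for minimum-cost multicast with linear costs, and for net-utility maximization with logarithmic utility and quadratic costs. The protocol may be randomized and computationally unbounded, and every node may know everything except the group membership. In that setting $2k$ bits per link give an exact optimum, so the bound is nearly tight. The same lower bound holds for estimating the multicast capacity when links may have failed.**

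**For linear costs without capacities, we also give a protocol with approximation factor $1+k/\ell$ and $O(\ell\log k)$ bits per link on any known network. Finally, on our hard minimum-cost instances, a routing tree within a factor $O(\log^2k)$ of the cheapest tree can be found with $O(\log^4k)$ bits per link.**

***Index Terms*— Multicast, network coding, distributed optimization, communication complexity, dual prices, shortest path.**

## I. Introduction

Let a directed graph $G=(V,E)$ represent a network of lossless links, in which a source $s$ sends the same information to every node of a set $T$. An *allocation* $\boldsymbol g\ge\boldsymbol 0$ assigns a bit-rate $g_{vw}$ to each link $vw$. Let $\rho_{s,t}(\boldsymbol g)$ be the value of a minimum $s$–$t$ cut under these rates. By the theorem of Ahlswede et al. [2], the throughput attainable with network coding is

$$\rho_T(\boldsymbol g)\triangleq\min_{t\in T}\rho_{s,t}(\boldsymbol g).\tag{1}$$

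Once $\boldsymbol g$ is fixed, this throughput can be approached by letting each node send random linear combinations of its packets [3], [4]. A relay does not need to know which destinations it serves.

The allocation still has to be chosen. Wu and Kung [1] choose it to maximize the *net-utility*

$$U_{\rm net}(\boldsymbol g)\triangleq U(\rho_T(\boldsymbol g))-P(\boldsymbol g),\qquad P(\boldsymbol g)\triangleq\sum_{vw\in E}p_{vw}(g_{vw}),\tag{2}$$

subject to $\boldsymbol 0\le\boldsymbol g\le\boldsymbol c$. We have written their problem for an increasing utility $U$ and an unrestricted rate. Lun et al. [5] fix the rate and minimize $P(\boldsymbol g)$.

Low communication overhead is a stated goal of [1]. Yet the dual algorithms of [1] and [5] keep $|T|$ prices on each link, and each iteration solves one subproblem per destination. Can the allocation be found with control traffic that scales as well as the code does? We show that in general it cannot, even if a polynomial factor is lost in the objective.

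### A. Overview of results

*1) A nearly linear lower bound:* Suppose that all nodes know the network and a list of $k$ candidate destinations. Only the membership is private. Circulating the membership list solves the problem with $2k$ bits per link. Theorem 1 shows that on suitable directed networks of constant depth, no protocol with loss $k^{o(1)}$ and $2^{k^{o(1)}}$ rounds improves on this by a fixed power of $k$. The theorem covers linear costs without capacities. It also covers $U(r)=\ln(1+r)$ with strongly convex quadratic costs, which is a well-conditioned case in the sense of [1].

*2) Many shifts behind few links:* Each destination is identified with a sign vector, and its flow shifts a box of lattice points by that vector. A shortest path argument shows that the shifts of other destinations are of little use to it. At the same time, the flows of all $k$ destinations pass through only $k^{\delta}$ links, one for each face of a certain dimension of the box. The nodes upstream must learn which shifts are needed, and they can learn this only through those links.

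*3) Trading loss for overhead:* For linear costs without capacities, loss $O(k^\theta)$ is achievable with $O(k^{1-\theta}\log k)$ bits per link on every known network (Theorem 2). For this problem, a polynomial loss is therefore both necessary and sufficient for a polynomial saving.

*4) Comparison with routing:* On our hard minimum-cost instances, approximating the best routing tree takes only polylogarithmic overhead (Theorem 3). On these networks, the large overhead is the price of the coding gain.

### B. Related works

Wu, Chiang and Kung [6] proposed a primal alternative to per-destination prices, based on critical cuts. Both [1] and [6] describe how to estimate (1) from the ranks of coding vectors. Our lower bounds make no assumption about the form of the algorithm.

Feigenbaum et al. [7] proved lower bounds on the bits per link needed for multicast cost sharing. There the tree is fixed, and the difficulty is to compute payments from private valuations. Bachrach et al. [8] proved nearly linear round lower bounds for logarithmic approximation of the directed Steiner tree, an integral problem. Das Sarma et al. [9] proved round lower bounds for approximating cuts and distances, using networks with long paths. Krauthgamer and Trabelsi [10] gave conditional time lower bounds for exact single-source maximum flows. We know of no earlier bound that forces nearly linear traffic per link for the fractional problems studied here, at a polynomial approximation factor.

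The difficulty comes from the number of destinations. At constant depth, with polynomially bounded integer capacities, one maximum flow can be approximated to any fixed accuracy with polylogarithmically many bits per link [11, Theorem 3.1].

Our network draws on two known constructions. The layout, in which two costly layers are joined by one matching per destination, comes from the integrality gap examples of Zosin and Khuller [12] and Li and Laekhanukit [13]. Matchings that translate a grid along nearly orthogonal vectors come from the Ruzsa–Szemerédi graphs of Fischer et al. [14]. See [15] for related geometric constructions and [16] for their use in communication complexity. The new step is to group the points by faces, so that very few links give access to all of the matchings.

## II. The Model and the Main Result

We use the following model.

A1: Every node knows $G$, $s$, the costs, the capacities, a shared random string, and a set $T_0$ of at most $k$ *candidates* reachable from $s$. The input is a nonempty set $T\subseteq T_0$ of *members*. Initially, only a candidate itself knows whether it is a member.

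A2: The protocol runs for $\tau$ synchronous rounds. In each round, a node may send any bit string, possibly empty, over each incident link, regardless of the link's direction or capacity. Local computation is free. At the end, the tail of each link $vw$ outputs $g_{vw}$.

A3: On every input, the protocol meets its guarantee with probability at least $2/3$.

The *overhead* $B$ is the largest total number of bits sent over one link, taken over all links and all executions. We consider three problems, each with a *loss* $\alpha\ge1$.

- **Minimum cost.** The costs are linear and there are no capacities. The output must satisfy $\rho_T(\boldsymbol g)\ge1$ and $P(\boldsymbol g)\le\alpha\,{\rm OPT}(T)$, where ${\rm OPT}(T)$ is the least cost of supporting rate 1.
- **Net-utility.** The output must satisfy $\boldsymbol 0\le\boldsymbol g\le\boldsymbol c$ and $U_{\rm net}(\boldsymbol g)\ge U^*_{\rm net}/\alpha$, where $U^*_{\rm net}$ is the maximum of (2).
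- **Capacity estimation.** The input also specifies a set of failed links, whose capacities become zero. A failure is known only to the endpoints of the link, which can still exchange control messages. The source must output a number between $\rho/\alpha$ and $\rho$, where $\rho$ is the resulting multicast capacity.

**Theorem 1 (Lower bound on the overhead):** Let $k$ exceed a sufficiently large absolute constant, and let $q$ be an integer with $200\le q\le(\ln k)^{1/3}$. Put

$$\alpha=k^{1/(5q^2)},\qquad \delta_q=\frac{17\ln(17q)}{q}.$$

For each of the three problems there is an acyclic network, with depth at most 6, at most $k$ candidates and $k^{O(\log q)}$ links, on which every protocol with loss $\alpha$ satisfies

$$B\log_2(4\tau+1)\ \ge\ k^{1-\delta_q}.\tag{3}$$

In the net-utility instance, $U(r)=\ln(1+r)$, every cost has the form $p_{vw}(g)=\kappa_{vw}g^2$ with $\kappa_{vw}\ge1$, and $U^*_{\rm net}\ge1/22$ on all inputs used in the proof.

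*Remark:* Given $\delta>0$, fix $q$ with $\delta_q<\delta/2$ and take $\theta=1/(5q^2)$. This gives the statement in the abstract. The logarithm in (3) accounts for the information carried by the timing of a message. For the first two problems, the proof counts only bits sent *against* the direction of a link. Downstream traffic, including coding vectors, may then be unlimited.

## III. The Hard Network

### A. Parameters

Define

$$j=\Big\lceil\frac{16\ln k}{q}\Big\rceil,\qquad m=jq,\qquad \gamma=e^{-m/(32q^2)},\qquad M=\binom mj,\qquad n=2^jM,$$

$$L=\lceil 6m^22^j/\gamma\rceil,\qquad K=\lfloor k/L\rfloor,\qquad K_0=\lfloor\gamma K\rfloor.$$

The candidates will form $K$ blocks of size $L$, and $n$ links will separate them from the source. The estimates below hold for large $k$, uniformly in $q$.

We have $16\ln k\le m\le17\ln k$, and so $\gamma\le\alpha^{-5/2}$. Also, $\alpha\ge\exp((\ln k)^{1/3}/5)$ grows faster than any power of $m$. Hence

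$$\gamma\alpha(m+3)\le\frac1{88},\qquad (44\alpha)^2\gamma\le\frac12.\tag{4}$$

Since $q\le j$, we have $m\le j^2$, and therefore

$$4L/\gamma\le28m^2\big(2e^{1/(16q)}\big)^j\le3^j\le k.$$

It follows that $K_0\ge2$ and $K_0\ge\gamma k/(4L)\ge k/3^j$. Using $n\le(2eq)^j$ and $6e<17$, we obtain

$$\frac{K_0-1}{n}\ge\frac{k}{2(6eq)^j}\ge\frac{k}{(17q)^j}\ge k^{1-\delta_q}.\tag{5}$$

In particular $n\le k$, because $\delta_q<1$.

### B. Boxes, faces and codewords

Let

$$X=\{-(q-1),-(q-3),\dots,q-1\}^m.$$

Let $W$ be the set of points in $\{-q,-q+2,\dots,q\}^m$ that have exactly $j$ coordinates equal to $\pm q$.

A *face* is a vector $F\in\{-1,0,1\}^m$ with exactly $j$ nonzero entries. There are $n$ faces. The face $F(w)$ of a point $w\in W$ has entry $w_i/q$ where $|w_i|=q$, and entry 0 elsewhere.

A vector $b\in\{-1,1\}^m$ is *compatible* with $F$ if it agrees with all nonzero entries of $F$. It is compatible with $w$ if it is compatible with $F(w)$. Checking each coordinate shows that, for $w\in W$,

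$$w-b\in X\iff b\text{ is compatible with }w.\tag{6}$$

Each $b$ is compatible with $M$ faces, and each face contains $(q-1)^{m-j}$ points of $W$. Thus $b$ is compatible with exactly

$$R\triangleq M(q-1)^{m-j}$$

points. The ratio $R/q^m$ is the probability that a binomial variable with parameters $(m,1/q)$ equals its mode $j$. Consequently

$$|W|=2^jR,\qquad |X|=q^m\le(m+1)R.\tag{7}$$

**Lemma 1 (Balanced blocks of codewords):** There are $KL$ vectors in $\{-1,1\}^m$, called *codewords*, divided into $K$ blocks of size $L$, with the following properties.

(i) Any two codewords $a,b$ satisfy $\langle a,b\rangle\le m/2$. In particular, they are distinct.

(ii) For every $u\in X$, each block has at most $2\gamma L$ codewords $b$ with $\langle u,b\rangle\ge m/4$.

(iii) For every $w\in W$, each block has at most $2\gamma2^{-j}L$ codewords $b$ that are compatible with $w$ and satisfy $\langle w,b\rangle\le3m/4$.

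*Proof:* See Appendix B. ■

### C. The links and a reference allocation

The nodes are $s$, the points of $X$, the points of $W$, two nodes $F^-,F^+$ for each face $F$, and a candidate $t_b$ for each codeword $b$. For a set $A$ of blocks, let $T_A$ be the set of candidates in those blocks. The table lists the links and defines an allocation $\boldsymbol g^A$.

| Type | Link | Present for | Rate in $\boldsymbol g^A$ |
|---|---|---|---|
| supply | $s\to u$ | every $u\in X$ | $1/R$ |
| shift link of $b$ | $w-b\to w$ | every $w$ compatible with $b$ | $1/R$ if $t_b\in T_A$, else 0 |
| collection | $w\to F(w)^-$ | every $w\in W$ | $1/R$ |
| bridge | $F^-\to F^+$ | every face $F$ | $1/M$ |
| access | $F^+\to t_b$ | every $F$ compatible with $b$ | $1/M$ if $t_b\in T_A$, else 0 |

The depth is 5, and the number of links is $O(k(q+1)^m)=k^{O(\log q)}$. The *source side* consists of $s$, $X$, $W$ and the nodes $F^-$. The $n$ bridges are the only links between it and the other nodes.

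Write $g_u$ for the rate of the supply link into $u$, and $g_w$ for the rate of the collection link out of $w$. For a block $\beta$, let $E_\beta$ be the set of its $LR$ shift links. Define

$$\sigma(\boldsymbol g)\triangleq\sum_{u\in X}g_u+2^{-j}\sum_{w\in W}g_w,\qquad y_\beta(\boldsymbol g)\triangleq\frac1L\sum_{e\in E_\beta}g_e.\tag{8}$$

Thus $\sigma$ measures the resources shared by all blocks, and $y_\beta$ those specific to block $\beta$.

**Lemma 2 (Reference allocation):** For nonempty $A$, we have $\rho_{T_A}(\boldsymbol g^A)\ge1$ and $\sigma(\boldsymbol g^A)\le m+2$. Moreover, $y_\beta(\boldsymbol g^A)$ is 1 for $\beta\in A$ and 0 otherwise.

*Proof:* Fix $t_b\in T_A$. For each of the $R$ points $w$ compatible with $b$, send $1/R$ along

$$s\to w-b\to w\to F(w)^-\to F(w)^+\to t_b.$$

These paths exist by (6). They use distinct supply, shift and collection links. Each compatible face carries $R/M$ of them, so its bridge and access link carry $1/M$. This is a unit flow within $\boldsymbol g^A$. The other claims follow from (7) and (8). ■

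### D. A shortest path certificate

**Lemma 3 (Each block needs its own shifts):** For every $\boldsymbol g\ge\boldsymbol 0$ and every $\beta\in A$,

$$\rho_{T_A}(\boldsymbol g)\le y_\beta(\boldsymbol g)+2\gamma\,\sigma(\boldsymbol g).\tag{9}$$

*Remark:* The proof uses per-destination prices, as in [1]. They make every path to a destination expensive, while charging for each shared link only a small fraction of the block.

*Proof:* For each codeword $b$ in block $\beta$, let $\boldsymbol\varepsilon_b$ assign price 1 to the following links, and price 0 to all others:

- the shift links of $b$;
- the supply links into points $u$ with $\langle u,b\rangle\ge m/4$;
- the collection links out of points $w$ that are compatible with $b$ and satisfy $\langle w,b\rangle\le3m/4$.

Any $s$–$t_b$ path passes through a point $u$ and then a point $w=u+a$, where $a$ is a codeword and $w$ is compatible with $b$. If $a=b$, its shift link has price 1. Otherwise, Lemma 1(i) gives

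$$\langle w,b\rangle=\langle u,b\rangle+\langle a,b\rangle\le\langle u,b\rangle+m/2.$$

So either $\langle u,b\rangle\ge m/4$ or $\langle w,b\rangle<3m/4$. In every case the path has length at least 1.

Decomposing a maximum flow into paths now yields $\rho_{s,t_b}(\boldsymbol g)\le\langle\boldsymbol\varepsilon_b,\boldsymbol g\rangle$. Average this over the $L$ codewords of the block. The average price is $1/L$ on $E_\beta$. By Lemma 1(ii) and (iii), it is at most $2\gamma$ on each supply link and at most $2\gamma2^{-j}$ on each collection link. It is zero elsewhere. This proves (9). ■

## IV. Proof of Theorem 1

### A. What the source side must learn

**Lemma 4 (Counting transcripts):** Consider the inputs $T_A$ with $|A|=K_0$. Suppose that the outputs of the source side determine a set $Y$ of blocks. Suppose also that on each such input, with probability at least $2/3$,

$$A\subseteq Y\quad\text{and}\quad|Y|\le K/2.\tag{10}$$

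Then (3) holds.

*Proof:* Choose $A$ uniformly. By averaging, we can fix all the random choices of the protocol so that (10) holds for at least $2/3$ of the sets $A$.

The source side has no private input. Hence $Y$ is determined by what it receives over the bridges. The traffic on one bridge is described by a list of at most $B$ triples, each giving a round, a direction and a bit. Padding the lists with blanks shows that $Y$ takes at most $(4\tau+1)^{nB}$ values.

A fixed set of at most $K/2$ blocks contains $A$ with probability at most $2^{-K_0}$. Therefore

$$(4\tau+1)^{nB}\,2^{-K_0}\ge2/3.$$

So $nB\log_2(4\tau+1)\ge K_0-1$, and (5) gives (3). ■

### B. Linear costs

Let the cost per unit rate be 1 on supply links, $2^{-j}$ on collection links, $1/(K_0L)$ on shift links, and 0 elsewhere. Then

$$P(\boldsymbol g)=\sigma(\boldsymbol g)+\frac1{K_0}\sum_\beta y_\beta(\boldsymbol g).\tag{11}$$

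For $|A|=K_0$, Lemma 2 gives ${\rm OPT}(T_A)\le m+3$. By (4), an output with loss $\alpha$ satisfies $P(\boldsymbol g)\le\alpha(m+3)\le1/(4\gamma)$.

Let $Y=\{\beta:y_\beta(\boldsymbol g)\ge1/2\}$. This set depends only on outputs of the source side. Since $\rho_{T_A}(\boldsymbol g)\ge1$ and $2\gamma\sigma(\boldsymbol g)\le1/2$, Lemma 3 gives $A\subseteq Y$. By (11),

$$|Y|\le2K_0P(\boldsymbol g)\le\frac{K_0}{2\gamma}\le\frac K2.$$

Lemma 4 proves (3) for the minimum-cost problem.

### C. Logarithmic utility and quadratic costs

Replace each access link by $k$ parallel paths of two links. In $\boldsymbol g^A$, divide its rate equally among these paths. The depth becomes 6, and the size remains $k^{O(\log q)}$. Lemmas 2–4 hold with the same proofs.

Let the capacity vector $\boldsymbol c$ be the reference allocation for the set of all blocks. Let $U(r)=\ln(1+r)$. Give each shift link the cost $\kappa g^2$, where $\kappa=R/(K_0L)$, and every other link the cost $g^2$. We have $\kappa\ge1$, since $R\ge q^m/(m+1)\ge k\ge K_0L$.

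For $|A|=K_0$, summing over the five link types in the order of the table gives

$$P(\boldsymbol g^A)\le\frac{m+1}{R}+1+\frac{2^j}{R}+\frac{2^j}{M}+\frac2M\le5.$$

Here we used $R\ge M\ge q^j$. Evaluating the allocation $r\boldsymbol g^A$ at $r=1/11$ shows that

$$U^*_{\rm net}\ge\ln(1+r)-5r^2\ge r-\tfrac{11}{2}r^2=\tfrac1{22}.$$

Now let $\boldsymbol g\le\boldsymbol c$ satisfy $U_{\rm net}(\boldsymbol g)\ge1/(22\alpha)$. Then $\rho_{T_A}(\boldsymbol g)\ge1/(22\alpha)$. The total capacity into each candidate is 1, so the utility is at most $\ln2$. As the net-utility is positive, $P(\boldsymbol g)<1$.

Put $\eta=1/(44\alpha)$ and $Y=\{\beta:y_\beta(\boldsymbol g)\ge\eta\}$. By Lemma 2 and (4),

$$2\gamma\sigma(\boldsymbol g)\le2\gamma\sigma(\boldsymbol c)\le2\gamma(m+2)\le\eta.$$

Lemma 3 therefore gives $A\subseteq Y$. By the Cauchy–Schwarz inequality, the shift links of a block $\beta$ cost at least

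$$\kappa\,\frac{(Ly_\beta(\boldsymbol g))^2}{LR}=\frac{y_\beta(\boldsymbol g)^2}{K_0}.$$

Since $P(\boldsymbol g)<1$, it follows from (4) that

$$|Y|\le K_0/\eta^2\le(44\alpha)^2\gamma K\le K/2.$$

Lemma 4 proves (3) for the net-utility problem.

### D. Estimating the multicast capacity

Use the network of Section III, with capacities given by the reference allocation for the set of all blocks. We reduce from set disjointness (Appendix A).

Alice holds $A_1\subseteq\{2,\dots,K\}$ and simulates the source side. She declares the shift links of the blocks in $A_1$ to have failed. Bob holds $A_2\subseteq\{2,\dots,K\}$ and simulates the other nodes. He sets $T=T_A$, where $A=A_2\cup\{1\}$.

If $A_1\cap A_2=\emptyset$, then $\boldsymbol g^A$ uses no failed link. The capacity is at least 1, so a correct output is at least $1/\alpha$. If a block $\beta$ lies in both sets, the surviving capacities have $y_\beta=0$. By Lemma 3 and (4), the capacity is then at most $2\gamma(m+2)<1/\alpha$. The output of the source thus decides disjointness.

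The players can skip silent rounds. Each announces the next round in which their side would send a bit over a bridge if it heard nothing further. They advance to the earlier of these rounds and exchange the bits sent in it, each with the name of its bridge. The whole simulation uses $O((nB+1)\log(2n\tau))$ bits.

Disjointness requires $\Omega(K)$ bits. Also $B\ge1$, since the output must depend on Bob's input. Hence

$$B\log_2(4\tau+1)=\Omega\Big(\frac{K}{n\log n}\Big).$$

We have $K\ge K_0/\gamma$, and $1/\gamma$ grows faster than $\log n$. For large $k$ the right side therefore exceeds $K_0/n$, and (5) gives (3). This completes the proof of Theorem 1. ■

## V. Upper Bounds

### A. Trading loss for overhead

Fix a breadth-first tree on the nodes reachable from $s$, and let $H$ be its height. The membership vector can be collected at $s$ and sent back down this tree, using $2k$ bits per link and $2H$ rounds. All these nodes can then compute the same optimal allocation, and the remaining links get rate zero. Thus (3) is nearly tight for the first two problems.

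For minimum cost, part of the membership list suffices. The greedy ordering below is in the spirit of the universal approximation algorithms of Jia et al. [17].

**Algorithm 1 (Reporting the last $\ell$ members):**

1. Without communication, all nodes compute the same sets $S_1,S_2,\dots$. The set $S_i$ minimizes ${\rm OPT}(S)$ over all sets $S$ of $\ell$ candidates not chosen earlier. Stop when fewer than $\ell$ candidates remain. Order the candidates by listing $S_1,S_2,\dots$ and then the remainder.
2. Each node reports to its parent the last $\ell$ members of its subtree in this order, or all of them if there are fewer.
3. The source sends the resulting list $\Lambda$ down the tree.
4. If $|\Lambda|<\ell$, put $T'=\Lambda$. Otherwise, let $S_i$ contain the first element of $\Lambda$, and put $T'=S_1\cup\dots\cup S_i\cup\Lambda$. All nodes use the same optimal allocation for $T'$.

**Theorem 2 (Loss versus overhead):** For the minimum-cost problem on any network satisfying A1, and any integer $1\le\ell\le k$, Algorithm 1 has loss at most $1+k/\ell$. It uses $2H$ rounds and has overhead $O(\ell\log k)$.

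*Proof:* Each tree link carries two lists of at most $\ell$ names. If $|\Lambda|<\ell$, then $T'=T$.

Otherwise, the set $S_i$ in Step 4 exists, because the remainder has fewer than $\ell$ elements. Every member outside $\Lambda$ precedes all of $\Lambda$, so $T\subseteq T'$. The set $\Lambda$ was available when each of $S_1,\dots,S_i$ was chosen. Each of these sets therefore has optimal cost at most ${\rm OPT}(\Lambda)\le{\rm OPT}(T)$. Adding the allocations gives

$${\rm OPT}(T')\le(i+1)\,{\rm OPT}(T)\le(1+k/\ell)\,{\rm OPT}(T).\qquad■$$

### B. Routing on the hard network

With linear costs and no capacities, optimal routing at rate 1 uses a cheapest tree from $s$ to $T$. We approximate that tree by sampling unsatisfied constraints, an idea familiar from Clarkson's algorithms [18].

**Theorem 3 (Routing has small overhead):** On the network and costs of Section IV-B, there is a protocol with $O(\log^2k)$ rounds and overhead $O(\log^4k)$ that has the following guarantee. For every $T$, with probability at least $1-1/k$, it finds a tree from $s$ to $T$ whose cost is within a factor $O(\log^2k)$ of the cheapest such tree.

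*Proof:* We first give the faces separate control paths to $s$. Faces compatible with no codeword can be ignored. For any other face $F$, choose a compatible codeword $a$, and choose $w$ with $F(w)=F$ whose other coordinates lie in $\{0,1\}$. The point $u=w-a$ equals $(q-1)F_i$ on the support of $F$, and has entries of absolute value at most 2 elsewhere. So $u$ determines $F$, and the paths $F^+,F^-,w,u,s$ are link-disjoint.

The protocol grows a tree in phases. Call a face *active* if it is compatible with a member not yet served. A phase has three steps.

1. Each unserved member sends one bit to each neighbor.
2. For each active face $F$, the node $F^+$ draws $h=\lceil4\log_2k\rceil+2$ independent uniform samples from its unserved member neighbors. It sends their names to $s$ along its control path.
3. The source computes a cheapest tree reaching all the samples. To each face reached for the first time, it sends the two points $u,w$ that precede the face in this tree. The face attaches itself through $w$ and $u$ and notifies its neighbors. Each newly served member selects one access link.

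Each face is attached once, and each $w$ belongs to one face, so the result is a tree. Bridges and access links are free. Each phase therefore adds at most the cost of the cheapest tree for $T$. A phase takes $O(1)$ rounds and $O(\log^2k)$ bits per link.

It remains to count the phases. Suppose that $n'\ge1$ faces are active. A set $Z$ of active faces *serves* the members compatible with one of its faces. Call $Z$ *poor* if there are at least $n'/2$ active faces at which it serves fewer than half of the unserved member neighbors.

A fixed poor set serves all the samples with probability at most $2^{-hn'/2}$. Hence the probability that some poor set does so is at most $2^{n'(1-h/2)}\le k^{-2}$. The active faces on the tree of Step 3 do serve all the samples. So, except with probability $k^{-2}$, at least half of the active faces lose at least half of their unserved member neighbors.

This can happen to one face at most $1+\log_2k$ times, and an inactive face stays inactive. The number of active faces therefore halves within $O(\log k)$ successful phases. Since $n\le k$, a total of $O(\log^2k)$ phases suffices. All of them succeed with probability at least $1-1/k$. ■

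## VI. Conclusion

In directed networks, choosing link rates for a coded multicast can require almost as much traffic on one link as sending the whole membership list. This is so with constant depth, a fully known topology, strongly convex costs and a polynomial approximation factor. Compressing or aggregating the prices of [1] therefore cannot remove the dependence on the number of destinations in general. On our minimum-cost instances, routing has no such difficulty.

The results are asymptotic and worst-case. The constants are large, and the bound concerns the most heavily used link. The exact tradeoff also remains open. For minimum cost with loss $k^\theta$ and small fixed $\theta>0$, Theorems 1 and 2 place the exponent of the overhead between $1-O(\sqrt\theta\log(1/\theta))$ and $1-\theta$, for constant-depth networks and protocols with $2^{k^{o(1)}}$ rounds.

## Appendix

### A. Review: standard facts

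*Hoeffding's inequality:* If $b$ is uniform in $\{-1,1\}^d$, $x\ne0$ and $\lambda>0$, then

$$\Pr[\langle x,b\rangle\ge\lambda]\le\exp\big(-\lambda^2/(2\|x\|_2^2)\big).\tag{12}$$

*Chernoff's bound:* A sum of independent indicator variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

*Set disjointness* [19], [20]: Two players who hold subsets of an $N$-element set must exchange $\Omega(N)$ bits to decide, with error at most $1/3$, whether the subsets intersect. This holds with shared randomness and any number of rounds.

### B. Proof of Lemma 1

Choose all $KL\le k$ codewords independently and uniformly.

By (12), a given pair violates (i) with probability at most $e^{-m/8}\le k^{-2}$. So (i) fails with probability less than $1/2$.

For $u\in X$ we have $\|u\|_2^2\le mq^2$, and (12) gives

$$\Pr[\langle u,b\rangle\ge m/4]\le e^{-m/(32q^2)}=\gamma.$$

For $w\in W$, a random $b$ is compatible with $w$ with probability $2^{-j}$. In that event, the $j$ coordinates with $|w_i|=q$ contribute exactly $jq=m$ to $\langle w,b\rangle$. The other signs remain independent and uniform. By (12), they contribute at most $-m/4$ with probability at most $\gamma$. Thus

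$$\Pr[b\text{ is compatible with }w\text{ and }\langle w,b\rangle\le3m/4]\le2^{-j}\gamma.$$

Apply Chernoff's bound within a block, with $\mu=\gamma L$ for (ii) and $\mu=2^{-j}\gamma L$ for (iii). Both values are at least $6m^2$. For a fixed block and point, the failure probability is therefore at most $e^{-2m^2}$.

There are at most $2k(q+1)^m\le e^{m^2}$ pairs of a block and a point. Hence (ii) or (iii) fails with probability at most $e^{-m^2}<1/2$, and some choice of codewords has all three properties. ■
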